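# Nearly Tight Additive Bounds for Job Shop Scheduling and Packet Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the optimal makespan $C^*$ of a job shop can exceed the fluid lower bound $C_{\max}$, the largest machine load. Suppose that there are $n$ jobs and $J$ machines, that processing times are at most $P$, and that each job has at most $\mu$ stages, at most $r$ of them on any one machine. We prove that $C^*-C_{\max}=O(P\mu^{3/2}r^{1/2}\log^{3/2}(2J\mu))$, whatever the numbers of jobs and job types. The logarithmic factor disappears when $\log(2n\mu)\le(\mu/r)^\delta$ for a fixed $0<\delta<1$. For all $\mu\ge2$ and $r\le\mu$ we construct instances of polynomial size, with unit processing times, in which $C^*-C_{\max}=\Omega(\mu^{3/2}r^{1/2})$. In particular, when at most $\exp(L^\delta)$ packets are routed along given simple paths of length at most $L$, the worst-case excess of the optimal routing time over the congestion is $\Theta(L^{3/2})$. The upper bounds concern the existence of schedules; running time is not analyzed.

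## 1. INTRODUCTION

In the job shop scheduling problem, $n$ jobs of $I$ types are processed on $J$ machines. A job is a sequence of at most $\mu$ stages, each requiring a prescribed machine for a prescribed time, at most $P$. A schedule must obey three rules:

1. A stage that has started runs without interruption.
2. Stages on the same machine do not overlap.
3. A stage starts only after the previous stage of its job has ended.

We write $C^*$ for the least possible makespan and $r$ for the largest number of stages that one job has on one machine. The shop is *acyclic* if $r=1$. Routing packets along given simple paths is an acyclic problem with unit processing times, in which the edges are the machines.

Bertsimas and Gamarnik [4] showed that the fluid relaxation of the problem has value $C_{\max}$, the largest machine load. Their main theorem rounds the fluid solution to a schedule of length at most
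$$C_{\max}+2\sqrt{C_{\max}U_{\max}\mu}+U_{\max}\mu,$$
where $U_{\max}$ is the largest load when one job of each type is present. This error grows with the number of jobs. Bertsimas and Sethuraman [5] obtained the error $(I+2)\mu P$, which grows with the number of types. The geometric method of Sevast'janov (see [18] and [4, Section 4.3]) gives the error $(\mu-1)(J\mu^2+2\mu-1)P$, which depends on neither.

For packets with paths of length at most $L$, Leighton, Maggs, and Rao [12] proved that $C^*=O(C_{\max}+L)$. Rothvoss [17] found instances that need $(1+\varepsilon)(C_{\max}+L)$ steps for a fixed $\varepsilon>0$. His instances have $C_{\max}=\Theta(L)$, so they leave open whether $C_{\max}+O(L)$ steps always suffice.

We determine the worst-case error up to a polylogarithmic factor, and up to a constant factor in a wide range. Theorem 1 shows that, for every fixed $\beta>1/2$,
$$C^*-C_{\max}=O\Big(P\mu\cdot\min\big\{\sqrt{r\mu}\,\log^{3/2}(2J\mu),\ \ \sqrt{r\mu}+r\log^{\beta}(2n\mu)\big\}\Big).$$
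Theorem 2 shows that an error of order $P\mu\sqrt{r\mu}$ is unavoidable, even with unit processing times and $n,J\le\mu^{O(1)}$. Up to logarithms, the exponent of $\mu$ is therefore $2$ for general shops and $3/2$ for acyclic shops. In particular, $C_{\max}+O(L)$ steps do not suffice for packet routing.

The upper bound draws on two lines of work. From Sevast'janov we take the plan of ordering vectors that represent the jobs and then staggering the stages. From [12] and from Feige and Scheideler [7] we take the plan of delaying ever shorter blocks of stages by ever smaller amounts. The closest use of the second plan is by Ma, Hu, Chen, Lin, and Zhang [14]. They reserve gaps between blocks and choose the delays by balancing vectors with weighted dyadic coordinates, and they obtain a multiplicative $O(\log J)$ guarantee for flow shops. We apply such delays to smoothed cumulative loads, which keeps the coefficient of $C_{\max}$ equal to one. We also use the recent proof of the Komlós conjecture [9, 10] and a walk of Altschuler and Tikhomirov [1].

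The lower bound rests on the observation that two fully loaded machines, at the two ends of a route, limit the work in process between them. We use it twice. It forces some jobs to be processed almost as indivisible units, so that they load the machines unevenly. It also prevents other jobs from building the queues needed to absorb the unevenness.

Section 2 fixes notation and lists the results we quote. Section 3 treats a timing problem for vectors. Section 4 turns its solution into a schedule, and Section 5 proves the lower bound. Section 6 gives the consequences for packet routing, and Section 7 states what remains open.

## 2. PROBLEM FORMULATION AND NOTATION

We list the jobs individually as $j=1,\dots,n$. Stage $k$ of job $j$ takes time $p_{j,k}\in(0,P]$, and we write $(j,k)\in\sigma$ if it uses machine $\sigma$. Unused machines are discarded, so $J\le n\mu$. Put
$$C_{\max}=\max_\sigma\sum_{(j,k)\in\sigma}p_{j,k}.$$
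Clearly $C^*\ge C_{\max}$. The letter $c$ denotes positive absolute constants, and $c_\beta$ denotes constants that depend only on $\beta$.

The *error* of an ordering $v_1,\dots,v_n$ of vectors in a normed space is
$$\max_k\Big\|\sum_{j\le k}v_j-\frac kn\sum_{j\le n}v_j\Big\|.$$
We use the following results.

**(F1)** (Grinberg and Sevast'yanov [8].) Vectors of norm at most $1$ in a $d$-dimensional normed space have an ordering with error at most $2d$.

**(F2)** (Guo, Fang, and Lu [9, Theorem 1.1]; see also [10].) If $\|v_j\|_2\le1$ for all $j$, there are signs with $\|\sum_j\pm v_j\|_\infty<3\sqrt{2\pi}<8$.

**(F3)** (Banaszczyk [2, 3].) Let a norm on a Euclidean space be the maximum of the absolute values of $q$ linear functionals of length at most $1$. Let $\|v_j\|_2\le1$ for $j\le n$. Some signed sum of the $v_j$ has norm at most $c\sqrt{\log 2q}$. For some signs, all signed partial sums have norm at most $c\sqrt{\log 2qn}$.

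**(F4)** (Altschuler and Tikhomirov [1, Lemma 2.5, Proposition 2.7, and Lemma 3.1 with $\eta=1$].) There is a random variable $W\ge0$, satisfying
$$\Pr(W>x)\le c_1\exp\big(-c_2x/\log^3(ex)\big)\qquad(x\ge1),$$
with the following property. Let $W_1,\dots,W_d$ be independent copies of $W$, and let $v_1,\dots,v_n\in\mathbb R^d$ and $K>0$. Suppose that $\Pr(\sum_iv_j(i)^2W_i>K^2)<1/(3n)$ for every $j$. Then, for some signs, all signed partial sums have maximum norm at most $6K$.

We also need Chobanyan's passage from signs to orderings [6].

**LEMMA 1.** *Let $\bar v$ be the mean of $v_1,\dots,v_n$. Suppose that every ordering of the vectors $v_j-\bar v$ can be signed so that all partial sums have norm at most $B$. Then the $v_j$ have an ordering with error at most $B$.*

*Proof.* Take an ordering of least error $E$. Let $S_k$ and $S'_k$ be the unsigned and signed partial sums of the centered vectors. List the positively signed vectors in order, followed by the negatively signed ones in reverse order. Each new partial sum equals $(S_k+S'_k)/2$ or $-(S_k-S'_k)/2$ for some $k$. Hence $E\le(E+B)/2$. ∎

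## 3. THE VECTOR TIMING PROBLEM

In the fluid solution, a fraction $s$ of every job is complete at time $sC_{\max}$. We imitate this by giving each job a single time. A *timing* of $v_1,\dots,v_n\in\mathbb R^d$ is a choice of $t_1,\dots,t_n\in[0,1]$. Its *deviation* is
$$\sup_{0\le s\le1}\Big\|\sum_j\big(1\{t_j\le s\}-s\big)v_j\Big\|_\infty .$$
An ordering with error $B$ in the maximum norm gives the timing $t_k=k/n$, whose deviation is at most $B+\max_j\|v_j\|_\infty$. If a family is split into parts that are timed separately, the deviations at most add.

The first bound extends the argument of [1, Section 4] to vectors that need not be sparse.

**PROPOSITION 1.** *Let $\beta>1/2$. If $\|v_j\|_2\le\rho$ and $\|v_j\|_\infty\le w$ for all $j$, there is a timing with deviation at most $c_\beta(\rho+w\log^\beta(2nd))$.*

*Proof.* Centering at most doubles $\rho$ and $w$. By Lemma 1, it suffices to sign an arbitrary sequence of such vectors with partial sums of the stated order.

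Let $k\ge2$ and $\lambda=c_2/(2\log^3(ek))$. For $1\le x\le k$ we have $\lambda x\le c_2x/(2\log^3(ex))$. Therefore
$$\mathbb E\,e^{\lambda\min(W,k)}=1+\lambda\int_0^ke^{\lambda x}\Pr(W>x)\,dx\le e^{c_3\lambda}$$
for an absolute constant $c_3$.

Put $\rho_1=\max(\rho,w\sqrt k)$. For a fixed $j$, the numbers $a_i=kv_j(i)^2/\rho_1^2$ lie in $[0,1]$ and sum to at most $k$. Jensen's inequality gives $\mathbb E\,e^{\lambda a_i\min(W_i,k)}\le e^{c_3\lambda a_i}$. Markov's inequality and a union bound over the events $W_i>k$ now give
$$\Pr\Big(\sum_ia_iW_i>(c_3+1)k\Big)\le e^{-\lambda k}+c_1d\,e^{-2\lambda k}.$$
This is less than $1/(3n)$ when $k=c_\beta\log^{2\beta}(2nd)$ with $c_\beta$ large. Apply (F4) with $K=\rho_1\sqrt{c_3+1}$. ∎

The second bound does not depend on $n$. We need it only as a tool and have not optimized the exponent.

**PROPOSITION 2.** *If $\|v_j\|_2\le1$ for all $j$, there is a timing with deviation at most $c\log^{3/2}(2d)$.*

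*Proof.* By adding zero coordinates, we may assume that $d$ exceeds a large absolute constant. We group the vectors into classes and time the small classes first. The large classes are used to correct the errors that this causes.

*Step 1: Classes.* Let $\varepsilon=d^{-21}$. Round the entries of $v_j$ toward zero to get $v'_j\in\varepsilon\mathbb Z^d$, and put $e_j=v_j-v'_j$. By (F1), the vectors with $v'_j=0$ can be timed with deviation at most $1$. We set them aside.

From the remaining $v'_j$, repeatedly remove a basis of their current span that has maximum volume. Call each such basis a *batch*. A batch of size $k$ has volume in $[\varepsilon^k,1]$, since its Gram determinant is a positive integer multiple of $\varepsilon^{2k}$. Put two batches in the same *class* if they have the same size and the same value of $\lfloor\log_2(\text{volume})\rfloor$. There are at most $d^3$ classes. Let $n_\nu$ be the number of batches in class $\nu$.

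The successive spans are nested, so all batches of a class span the same subspace. Let $\alpha_j$ be the coordinate vector of $v'_j$ in the earliest batch of its class. By Cramer's rule and the maximality of that batch, $\|\alpha_j\|_\infty\le1$. For the same reason, every vector of a class has coordinates of absolute value at most $2$ in every batch of that class.

Put $u_j=(v'_j,\alpha_j/d)$, where the second part occupies a block of coordinates reserved for the class of $j$. The total dimension $D$ is at most $2d^4$. Also $\|u_j\|_2\le2$ and $\|u_j\|_\infty\le1$. Within a class, $u_j$ is a linear function of $\alpha_j$. The spans $E_\nu$ of the $u_j$ in the various classes form a direct sum.

Reorder the batches of each class by applying (F1) to the batch sums of $(\alpha_j,e_j/\varepsilon)$. The error is at most $4d^2$. Thus, for every $s\in[0,1]$,
$$\Big\|\sum_{\text{first }\lfloor sn_\nu\rfloor\text{ batches}}(\alpha_j,e_j/\varepsilon)-s\sum_{\text{class }\nu}(\alpha_j,e_j/\varepsilon)\Big\|_\infty\le5d^2.\tag{1}$$

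Let $H=d^4$ and $q=\lfloor sn_\nu\rfloor$. Call weights $z_j\in[0,1]$ on class $\nu$ *regular at $s$* if they equal $1$ on the batches numbered at most $q-H$ and $0$ on those numbered above $q+H$. A set is regular if its indicator is. We record the following property.

(R) *If $H\le q\le n_\nu-H$, $x\in\bigoplus E_{\nu'}$, and $\|x\|_\infty\le d$, then the $E_\nu$-component of $x$ equals $\sum_{\text{class }\nu}(z_j-s)u_j$ for some weights regular at $s$.*

To see this, start with weight $1/2$ on the $2H$ free batches. These weights are the average of the prefixes of lengths $q-H$ and $q+H$, so $\|\sum(z_j-s)\alpha_j\|_\infty\le5d^2$. The desired component has $\alpha$-coordinates at most $d^2$ in absolute value. The required correction therefore has coordinates at most $2d\cdot6d^2$ in any batch. Dividing it equally among the $2H$ free batches changes each weight by at most $6/d\le1/2$.

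*Step 2: Levels.* Let $B=d^5$. Split the classes into three families according to the residue $b\in\{0,1,2\}$ of $\lfloor\log_Bn_\nu\rfloor$ modulo $3$. It suffices to time one family. Give a class of that family *level* $l\ge1$ if $\lfloor\log_Bn_\nu\rfloor=3l-3+b$. Let $l_*$ be the largest level. Put $G_0=1$ and $G_l=B^{3l-1+b}$ for $l\ge1$. Then, for $l\ge1$,
$$n_\nu<G_l/B\ \text{ at level }l,\qquad n_\nu\ge BG_l\ \text{ at levels above }l,\qquad d^{10}\le G_l/G_{l-1}\le d^{20}.\tag{2}$$

Let $U_l$ be the span of the $u_j$ of level above $l$, so that $U_{-1}=U_0$ and $U_{l_*}=\{0\}$. Let $\Pi_l$ be the orthogonal projection onto $U_l$, with diagonal entries $\pi_l(i)$. On $U_0$ define
$$\|\xi\|_*=\max_{l<l',\ i}\ \frac{|((\Pi_l-\Pi_{l'})\xi)_i|}{\sqrt{\pi_l(i)-\pi_{l'}(i)}},$$
omitting terms $0/0$. The denominator is the length of row $i$ of the projection $\Pi_l-\Pi_{l'}$. There are at most $d^3+1$ distinct spaces $U_l$, so this is a maximum over $d^{O(1)}$ unit functionals. Moreover, $\|\xi\|_\infty\le\|\xi\|_*\le\|\xi\|_2$.

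By (F3), there is $a=O(\sqrt{\log d})$, $a\ge2$, with two properties.

(i) Any family of at most $d^{20}$ vectors of $U_0$ of length at most $2$ has an ordering with $\|\cdot\|_*$-error at most $a-2$.

(ii) Any weights $z_j\in[0,1]$ can be rounded to $z'_j\in\{0,1\}$, leaving integer weights unchanged, so that $\|\sum(z'_j-z_j)u_j\|_*\le a$.

Property (i) follows from Lemma 1. Property (ii) is the rounding argument of [13]. For dyadic weights, remove the last binary digit with one signing and repeat, which gives errors that sum geometrically. General weights follow by taking limits.

*Step 3: A potential.* Put $\theta=1/(6a)$ and $\Lambda=2De^2$. For $0\le l\le l_*$ let
$$F_l(x)=\sum_{i=1}^D\sum_{\pm}\exp\big(\pm\theta x_i+\pi_{l-1}(i)+\pi_l(i)\big),\qquad \mathcal K_l=\Big\{x\in U_0:\min_{y\in U_l}F_l(x+y)\le\Lambda\Big\}.$$
Call $x\in U_0$ *$l$-safe* if $x+\xi\in\mathcal K_{l'}$ whenever $l<l'\le l_*$, $\xi\in U_l$, and $\|\xi\|_*\le a$. The $l$-safe points form a convex set, and they are $(l+1)$-safe.

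*Claim.* Suppose that $u\in U_{l-1}$, $\|u\|_*\le a$, and $x,x+u\in\mathcal K_l$. Let $x^*$ minimize $F_l$ on $x+U_l$. Then $\|x^*\|_\infty\le\theta^{-1}\log\Lambda$. Moreover, $x^*+\eta$ and $x^*+u+\eta$ are $l$-safe for every $\eta\in U_l$ with $\|\eta\|_*\le a$.

The first assertion follows from $F_l(x^*)\le\Lambda$. For the second, fix $w\in\{0,u\}$, and fix $l'$ and $\xi$ as in the definition of safety. Put
$$\zeta=(\Pi_{l-1}-\Pi_{l'})(w+\eta+\xi).$$
Then $x^*+\zeta\equiv x^*+w+\eta+\xi$ modulo $U_{l'}$. Also $|\theta\zeta_i|\le1/2$, and
$$(\theta\zeta_i)^2\le\pi_{l-1}(i)-\pi_{l'}(i)\le\big(\pi_{l-1}(i)+\pi_l(i)\big)-\big(\pi_{l'-1}(i)+\pi_{l'}(i)\big).$$
Since $e^y\le(1+y)e^{y^2}$ for $|y|\le1/2$, we obtain
$$F_{l'}(x^*+\zeta)\le F_l(x^*)+\langle\nabla F_l(x^*),\zeta\rangle .$$
The gradient is orthogonal to $U_l$, and $\zeta-w\in U_l$. By convexity, the right side is therefore at most $F_l(x^*+w+y)$ for every $y\in U_l$. It is thus at most $\Lambda$, because $x+w\in\mathcal K_l$. This proves the claim. Taking $l=0$ and $x=u=\eta=0$ shows that $0$ is $0$-safe.

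*Step 4: A chain of sets.* Define the *imbalance* of a set $X$ at time $s$ as $\sum_{j\in X}u_j-s\sum_ju_j$. Put $K=\theta^{-1}\log\Lambda+2a$, so that $K=O(\log^{3/2}d)$ and $K\le d$.

For $l=0,\dots,l_*$ we construct sets $X^-(s)\subseteq X^+(s)$ at all multiples $s$ of $1/G_l$ in $[0,1]$. They will satisfy the following conditions.

(a) $X^+(s)\subseteq X^-(s+1/G_l)$, and the difference contains only indices of level above $l$.

(b) Both sets $X^\pm(s)$ are regular at $s$ on every class of level above $l$.

(c) The imbalances of $X^\pm(s)$ at $s$ are $l$-safe and have maximum norm at most $K$.

For $l=0$, take the empty set at $s=0$ and the whole family at $s=1$. Sets once defined are never changed.

To pass from $l-1$ to $l$, take consecutive old grid points $s_0<s_1$. Let $x_0$ and $x_1$ be the imbalances of $X^+(s_0)$ and $X^-(s_1)$, and put $m=G_l/G_{l-1}$. By (b), on a class of level $l$ these sets can differ only in the batches numbered above $\lfloor s_0n_\nu\rfloor-H$ and at most $\lfloor s_1n_\nu\rfloor+H$. By (2), the number of indices in these batches is at most
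$$d\,(m/B+1+2H)<m/d^3.\tag{3}$$
Hence fewer than $m$ indices of level $l$ lie in $X^-(s_1)\setminus X^+(s_0)$. Pad their vectors $u_j$ with zeros to get $y_1,\dots,y_{m-1}$, ordered as in (i).

Consider the new point $s=s_0+k/G_l$, where $1\le k<m$. On levels at most $l$, obtain $X^-(s)$ and $X^+(s)$ from $X^+(s_0)$ by adding the indices of the first $k-1$ and the first $k$ of the $y_i$, respectively. Modulo $U_l$, their imbalances are $x$ and $x+y_k$, where
$$x=\Big(1-\frac km\Big)x_0+\frac kmx_1+\xi,\qquad \xi=\sum_{i<k}y_i-\frac km\sum_{i<m}y_i .$$
Both $(k-1)/(m-1)$ and $k/(m-1)$ are within $1/(m-1)$ of $k/m$. So (i) gives $\|\xi\|_*\le a$ and $\|\xi+y_k\|_*\le a$. Since $x_0$ and $x_1$ are $(l-1)$-safe, both $x$ and $x+y_k$ lie in $\mathcal K_l$.

Take $x^*$ from the claim. By (2), property (R) applies at $s$ to every class of level above $l$. Represent the components of $x^*$ in these classes by regular weights, and round all these weights together by (ii). Use the resulting sets in both $X^-(s)$ and $X^+(s)$. The two imbalances are then $x^*+\eta$ and $x^*+y_k+\eta$, with $\eta\in U_l$ and $\|\eta\|_*\le a$. This gives (b) and (c).

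Condition (a) holds on levels at most $l$ by construction. On higher levels it follows from regularity, because $n_\nu/G_l\ge B\ge2H$.

*Step 5: The timing.* When $l=l_*$, condition (a) gives $X^+(s)=X^-(s+1/G_{l_*})$. Let $t_j$ be the grid point at which $j$ enters the chain. Between grid points the imbalance changes by at most $d^4\max_\nu n_\nu/G_{l_*}\le1$. So the $v'_j$ have deviation at most $K+1$.

By (3), the set $\{j:t_j\le s\}$ differs on class $\nu$ from the first $\lfloor sn_\nu\rfloor$ batches in at most $d^{17}$ indices. By (1), the $e_j$ have deviation at most $d^3\varepsilon(d^{17}+5d^2)\le1$. The deviation of the family is therefore at most $K+2$. ∎

## 4. AN ALGORITHM FOR THE JOB SHOP SCHEDULING PROBLEM

Scale time so that $P=1$. Increasing $\mu$ by a factor of at most four, assume that $\mu=2^h\ge4$.

We first encode functions as vectors. For an integer $m\ge1$ and a compactly supported function $g$, let $\Phi_mg$ be the vector with entries
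$$g(z)\quad\text{and}\quad 2^{i/4}\Big(g\big((z+1)2^{-i}\big)-g\big(z2^{-i}\big)\Big),\qquad z\in\mathbb Z,\ 1\le i\le m.$$
The map $\Phi_m$ is linear.

**LEMMA 2.** *For $x\in2^{-m}\mathbb Z$ we have $|g(x)|\le7\|\Phi_mg\|_\infty$. If $g$ is $1$-Lipschitz, satisfies $|g|\le1$, and vanishes outside an interval of length $4$, then $\|\Phi_mg\|_\infty\le1$ and $\|\Phi_mg\|_2\le4$.*

*Proof.* For the first assertion, move from $\lfloor x\rfloor$ to $x$ one binary digit at a time and use $\sum_{i\ge0}2^{-i/4}<7$. For the second, there are at most $4\cdot2^i+2$ nonzero entries at scale $i$, each at most $2^{-3i/4}$ in absolute value. Finally, $5+\sum_{i\ge1}(4\cdot2^i+2)2^{-3i/2}<16$. ∎

For $1\le q\le h$, cut the stage numbers $1,\dots,\mu$ into $2^q$ equal intervals, called the *blocks of depth $q$*. Let $q(k)$ be the least depth at which $k$ and $k+1$ lie in different blocks. Define offsets by
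$$o_1=0,\qquad o_{k+1}=o_k+1/\mu+8\cdot4^{-q(k)}.$$
Exactly $2^{q-1}$ values of $k$ have $q(k)=q$. Hence $o_\mu<5-1/\mu$.

Let $f(x)=\max(0,1-|x-1|)$, and put
$$\varphi_{j,\sigma}(x)=\sum_{k:(j,k)\in\sigma}p_{j,k}\,f(x-o_k),\qquad v_j=(\Phi_{2h}\varphi_{j,\sigma})_\sigma .$$
We call $v_j$ the *vector of job $j$*. The functions $\varphi_{j,\sigma}$ vanish outside $[0,7]$ and are piecewise linear with breakpoints in $2^{-2h}\mathbb Z$. The squares of the numbers of visits of a job to the machines sum to at most $r\mu$. After deleting coordinates that always vanish, Lemma 2 gives
$$\|v_j\|_2\le4\sqrt{r\mu},\qquad\|v_j\|_\infty\le r,\qquad v_j\in\mathbb R^d\text{ with }d=O(J\mu^2).\tag{4}$$

Fix a timing $(t_j)$ of these vectors, with deviation $S$. Put
$$\Gamma=49S+2700\sqrt{r\mu},\qquad\Delta=4\Gamma,\qquad T=\mu\Delta,\qquad d_l=T2^{-\lceil l/2\rceil}\quad(l\ge1).$$
Let $Z_l=\sum_{i>l}b_id_i$, where the $b_i$ are independent uniform bits. Let $\Psi_l$ be the distribution function of $Z_l$. Given target times $\tau^l_{j,k}$ for the stages, define the *smoothed load*
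$$A^l_\sigma(t)=\sum_{(j,k)\in\sigma}p_{j,k}\,\Psi_l(t-\tau^l_{j,k}).$$

**THE BLOCK SHIFTING ALGORITHM.**

1. Set $\tau^0_{j,k}=C_{\max}t_j+To_k$.
2. Perform rounds $l=1,\dots,4h$. In round $l$, for each job and each block of depth $\lceil l/4\rceil$, either keep the targets of the job's stages in that block or increase them all by $d_l$. Make these choices so as to minimize $\max_\sigma\sup_t|A^l_\sigma(t)-A^{l-1}_\sigma(t)|$.
3. On each machine, process the stages in order of their final targets. Start each one as soon as its target has been reached and the machine is free.

**PROPOSITION 3.** *The algorithm produces a feasible schedule of makespan at most $C_{\max}+28\mu\Gamma$.*

*Proof.* We compare the smoothed loads with their fluid counterpart
$$\bar A_\sigma(t)=\sum_{(j,k)\in\sigma}p_{j,k}\int_0^1\Psi_0(t-C_{\max}s-To_k)\,ds .$$
Each integral has derivative at most $1/C_{\max}$ in $t$. Hence $0\le\bar A'_\sigma\le1$.

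*The initial targets.* Separating odd and even indices shows that $Z_0/T$ is a sum of two independent uniform variables on $[0,1]$. Its density is therefore $f$. Let $D_j(s)=1\{t_j\le s\}-s$ on $[0,1]$, and let $D_j=0$ elsewhere. Then
$$A^0_\sigma(t)-\bar A_\sigma(t)=\int_0^7\sum_jD_j\Big(\frac{t-Tx}{C_{\max}}\Big)\varphi_{j,\sigma}(x)\,dx .$$
For each fixed $s$, the function $\sum_jD_j(s)\varphi_{j,\sigma}$ attains its largest absolute value on $2^{-2h}\mathbb Z$. By Lemma 2 that value is at most $7S$. Hence $|A^0_\sigma-\bar A_\sigma|\le49S$.

*One round.* For $l\ge1$, the variable $Z_l$ is a sum of two independent uniform variables. One is uniform on $[0,d_l]$, and the other on $[0,d_l]$ or $[0,2d_l]$. Consequently
$$\psi_l(x)=\tfrac12\big(\Psi_l(d_lx)-\Psi_l(d_lx-d_l)\big)$$
is $1$-Lipschitz, is bounded by $1$, and vanishes outside $[0,4]$.

We have $\Psi_{l-1}(x)=\frac12(\Psi_l(x)+\Psi_l(x-d_l))$. So stage $(j,k)$ contributes $\pm p_{j,k}\psi_l(x-\tau^{l-1}_{j,k}/d_l)$ to $(A^l_\sigma-A^{l-1}_\sigma)(d_lx)$, and the sign records the choice made for its block.

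For each job and block, add these functions machine by machine and apply $\Phi_m$. A block has at most $\mu2^{-l/4}$ stages, so the resulting vector has length at most $4\sqrt{r\mu}\,2^{-l/8}$. By (F2) and Lemma 2, some choice of signs gives
$$|A^l_\sigma(t)-A^{l-1}_\sigma(t)|\le224\sqrt{r\mu}\,2^{-l/8}$$
for all $\sigma$ and all $t\in d_l2^{-m}\mathbb Z$. There are finitely many choices of signs, so one of them works for arbitrarily large $m$. By continuity it works for all $t$. Since $\sum_{l\ge1}2^{-l/8}<12$, we conclude that
$$|A^{4h}_\sigma-\bar A_\sigma|\le\Gamma.\tag{5}$$

*The schedule.* We have $0\le Z_{4h}\le2T/\mu^2\le\Delta/2$. By (5), the work on $\sigma$ with final targets in $[t,t']$ is at most
$$A^{4h}_\sigma(t'+\Delta/2)-A^{4h}_\sigma(t)\le t'-t+\Delta/2+2\Gamma=t'-t+\Delta .$$
Consider a stage with target $t'$. Among the stages on its machine up to and including it, take the last one that starts exactly at its own target $t$. From time $t$ until our stage ends, the machine works without pause on stages with targets in $[t,t']$. Our stage therefore ends by $t'+\Delta$.

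Stages $k$ and $k+1$ of a job move together in rounds $l\le4(q(k)-1)$. The later shifts total at most $8T4^{-q(k)}$. By the choice of offsets, the final target of stage $k+1$ exceeds that of stage $k$ by at least $\Delta$. So the schedule is feasible.

All shifts total less than $2T$. Every stage thus ends by $C_{\max}+To_\mu+2T+\Delta\le C_{\max}+7T$. ∎

**THEOREM 1.** *Consider a job shop with $n$ jobs, $J$ machines, and processing times at most $P$. Suppose that each job has at most $\mu$ stages, at most $r$ of them on any one machine. Then*
$$C^*\le C_{\max}+cP\mu^{3/2}r^{1/2}\log^{3/2}(2J\mu).\tag{6}$$
*Moreover, for every $\beta>1/2$,*
$$C^*\le C_{\max}+c_\beta P\big(\mu^{3/2}r^{1/2}+\mu r\log^\beta(2n\mu)\big).\tag{7}$$
*In particular, $C^*\le C_{\max}+O(P\mu^{3/2}r^{1/2})$ if $\log(2n\mu)\le(\mu/r)^\delta$ for a fixed $\delta\in(0,1)$.*

*Proof.* Use (4) and Proposition 3. The timing of Proposition 2 gives (6). The timing of Proposition 1 gives (7), because $J\le n\mu$. For the last assertion take $\beta=1/(2\delta)$. ∎

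### 4.1. Comparison with Earlier Bounds

Unlike the errors in [4] and [5], the error in (6) depends on none of $C_{\max}$, $U_{\max}$, and $I$. Those two bounds can still be smaller when there are few job types.

Since $r\le\mu$, bound (6) replaces Sevast'janov's error $O(J\mu^3P)$ by $O(\mu^2\log^{3/2}(2J\mu)P)$. For acyclic shops it saves a further factor $\sqrt\mu$. His method could also be combined with the recent $O(\sqrt d)$ bound on the Euclidean Steinitz constant [16], but a direct substitution leaves a polynomial dependence on $J$.

## 5. A LOWER BOUND FOR THE JOB SHOP SCHEDULING PROBLEM

The construction needs a sign matrix and an expander. The matrix comes from a standard probabilistic argument of discrepancy theory.

**LEMMA 3.** *Let $h\ge2$ be even, and let $R=600h$. There are $b_1,\dots,b_R\in\{-1,1\}^h$, each with coordinate sum zero, such that*
$$\sum_{a=1}^R|\langle b_a,z\rangle|\ge\frac{R\sqrt h}{1152}$$
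*for every $z\in\mathbb Z_{\ge0}^h$ with $h/4\le\|z\|_1\le3h/4$.*

*Proof.* Fix $z$, with mean entry $\bar z\ge1/4$. At least $h/4$ of its entries vanish, so $Q=\sum_i(z_i-\bar z)^2\ge h/64$.

Generate $b$ by pairing the coordinates uniformly at random and giving each pair opposite signs, independently at random. Let $V$ be the sum of $(z_i-z_{i'})^2$ over the pairs. Then $V\le2Q$ and $\mathbb EV=hQ/(h-1)\ge Q$. Hence $\Pr(V\ge Q/2)\ge1/3$.

Given the pairing, $\langle b,z\rangle$ has second moment $V$ and fourth moment at most $3V^2$. By the Paley–Zygmund inequality, $\langle b,z\rangle^2\ge V/2$ with probability at least $1/12$. Thus $|\langle b,z\rangle|\ge\sqrt h/16$ with probability at least $1/36$.

Take $R$ independent copies of $b$. By Chernoff's bound, fewer than $R/72$ of them satisfy this inequality with probability at most $e^{-R/288}<4^{-h}$. There are at most $\binom{2h}h\le4^h$ vectors $z$, so a union bound completes the proof. ∎

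For every even $G$ there is a $3$-regular bipartite Ramanujan multigraph on $G$ vertices [15]. It is a union of three perfect matchings $M_0,M_1,M_2$. Every set $X$ of at most $G/2$ vertices has at least $\gamma|X|$ edges leaving it, where $\gamma=(3-2\sqrt2)/2$. Let $m_1,\dots,m_G$ be real numbers with mean $\bar m$. Integrating the edge bound over the level sets on both sides of a median gives
$$\sum_{\text{edges }gg'}|m_g-m_{g'}|\ \ge\ \gamma\sum_g|m_g-\mathrm{median}|\ \ge\ \frac\gamma2\sum_g|m_g-\bar m|.\tag{8}$$

**THE INSTANCE.** Given $r\ge1$ and an even $h\ge2$, put $R=600h$, $G=rh$, and $C=G^3$. All processing times equal $1$.

1. There are *middle machines* $(g,a,+)$ and $(g,a,-)$ for $g\le G$ and $a\le R$. There are also *entry machines* $\mathrm{in}_a$ and *exit machines* $\mathrm{out}_a$ for $0\le a\le R$.
2. For each $g\le G$ and $i\le h$ there are $G$ *special jobs* of type $(g,i)$. We say that they belong to *group* $g$. Such a job visits $\mathrm{in}_0$, then $(g,a,b_a(i))$ for $a=1,\dots,R$, and then $\mathrm{out}_0$. It has $r$ consecutive stages on each of these machines.
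3. For each $1\le a\le R$, list the groups so that each pair of $M_{a\bmod3}$ is consecutive. *Chain $a$* is the sequence of machines obtained by replacing each $g$ in this list with $(g,a,+),(g,a,-)$. There are $C-G^2/2$ *long jobs* that visit $\mathrm{in}_a$, chain $a$, and $\mathrm{out}_a$. There are $G^2/2$ *short jobs* that visit only $\mathrm{in}_a$ and then $\mathrm{out}_a$. Long and short jobs have one stage on each machine they visit.

The special jobs put load $rG^2h=C$ on each of $\mathrm{in}_0$ and $\mathrm{out}_0$. Since each $b_a$ sums to zero, they put load $rGh/2=G^2/2$ on each middle machine. So every machine has load exactly $C$. Every job has at most $601rh$ stages.

**PROPOSITION 4.** *In this instance, $C^*\ge C+c\,rG\sqrt h$.*

*Proof.* Take a schedule of makespan $C+E$. Each machine is idle for a total time $E$. By any time $t\le C$, it has therefore done between $t-E$ and $t$ units of work.

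Cut $[0,C]$ into $2G$ intervals of length $rGh/2$. The $2GR$ middle machines have total idle time $2GRE$. Choose an interval $[t_1,t_2]$ in which their total idle time is at most $RE$.

*Special jobs.* Let $e_j(t)$ and $x_j(t)$ be the work done by time $t$ on special job $j$ by $\mathrm{in}_0$ and by $\mathrm{out}_0$. Then $e_j(t)\ge x_j(t)$ and $\sum_j(e_j(t)-x_j(t))\le E$.

Call $j$ *released* once $e_j(t)=r$. On $\mathrm{in}_0$, and on each middle machine of its route, the work done on $j$ differs from $r\cdot1\{j\text{ is released}\}$ by at most $e_j(t)-x_j(t)$. Indeed, before release this work is at most $e_j(t)$, and $x_j(t)=0$. After release, either the work equals $r$, or $x_j(t)=0$ and $e_j(t)=r$.

Let $\omega_g$ be the sum of $e_j(t)-x_j(t)$ over the jobs of group $g$ and over $t\in\{t_1,t_2\}$. Then $\sum_g\omega_g\le2E$.

Let $z_g(i)$ count the jobs of type $(g,i)$ released in $(t_1,t_2]$, and put $m_g=\|z_g\|_1$. For $\sigma=(g,a,\pm)$ put
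$$y_\sigma=\tfrac12\big(m_g\pm\langle b_a,z_g\rangle\big).$$
The special work done by $\sigma$ during the interval is within $\omega_g$ of $ry_\sigma$. Likewise, the work done by $\mathrm{in}_0$ during the interval is within $2E$ of $r\sum_gm_g$. That work is also within $E$ of $rGh/2$. Hence
$$G\,|\bar m-h/2|\le3E/r.\tag{9}$$

*Long jobs.* At any fixed time, the work done on long jobs is nonincreasing along their route. Its total drop from $\mathrm{in}_a$ to $\mathrm{out}_a$ is at most $E$. This is because the total amounts of work done by these two machines differ by at most $E$, and the short jobs contribute nonnegatively to that difference.

Call two consecutive machines of a chain a *link*. Let $\ell_\sigma$ be the work done by $\sigma$ on long jobs during $[t_1,t_2]$. Applying the last observation at $t_1$ and at $t_2$ to all $R$ chains gives
$$\sum_{\text{links }\sigma\sigma'}|\ell_\sigma-\ell_{\sigma'}|\le2RE .$$

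On each middle machine, long work, special work, and idle time add up to $t_2-t_1$. Each middle machine lies in at most two links, and each group has $2R$ middle machines. Therefore
$$r\sum_{\text{links }\sigma\sigma'}|y_\sigma-y_{\sigma'}|\le2RE+2RE+4R\sum_g\omega_g\le12RE.\tag{10}$$

*The groups advance at similar rates.* The link from $(g,a,+)$ to $(g,a,-)$ contributes $|\langle b_a,z_g\rangle|$ to the sum in (10). A link from $(g,a,-)$ to $(g',a,+)$ contributes
$$\tfrac12\big|m_g-m_{g'}-\langle b_a,z_g\rangle-\langle b_a,z_{g'}\rangle\big|.$$
So for $gg'\in M_{a\bmod3}$, the difference $|m_g-m_{g'}|$ is at most twice the contribution of the three links of chain $a$ within these two groups. Different matched pairs use different links, and each matching serves $R/3$ chains. By (10),
$$\sum_{\text{edges }gg'}|m_g-m_{g'}|\le72E/r .$$
Together with (8) and (9), this gives
$$\sum_g|m_g-h/2|\le(144/\gamma+3)E/r .$$

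If the left side exceeds $Gh/8$, then $E\ge c\,rGh\ge c\,rG\sqrt h$. Otherwise at least $G/2$ groups satisfy $h/4\le m_g\le3h/4$. Apply Lemma 3 to these groups, and keep only their internal links in (10). We obtain
$$r\cdot\frac G2\cdot\frac{R\sqrt h}{1152}\le12RE,$$
and again $E\ge c\,rG\sqrt h$. ∎

**THEOREM 2.** *For all integers $\mu\ge2$ and $1\le r\le\mu$, there is a job shop with unit processing times, at most $\mu$ stages per job, and at most $r$ stages of a job on any one machine, such that*
$$C^*\ge C_{\max}+c\,\mu^{3/2}r^{1/2}.$$
*It has $O(\mu^2/r)$ machines and job types, and $O(\mu^4)$ jobs.*

*Proof.* If $\mu<1202$, take one job with $\mu$ stages on distinct machines. Its gap is $\mu-1\ge1$.

Otherwise put $r'=\min(r,\lfloor\mu/1202\rfloor)$, and let $h$ be the largest even integer not exceeding $\mu/(601r')$. Then $h\ge2$, $r'=\Theta(r)$, and $G=r'h=\Theta(\mu)$. Proposition 4, applied with $r'$ and $h$, gives a gap of at least $c\,r'G\sqrt h=c\,G^{3/2}\sqrt{r'}$. The instance has $O(Gh)$ machines and types, and $O(hG^3)$ jobs. ∎

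For $r=\mu$ the instance has $I=O(\mu)$ types and gap $\Omega(\mu^2)$. So the error $(I+2)\mu P$ of [5] is also attained, up to a constant factor, on these instances.

## 6. THE PACKET ROUTING PROBLEM

Packets travel through a directed graph. Crossing an edge takes one step, and an edge carries one packet per step. When the paths are given, $C_{\max}$ is the largest number of packets that use one edge.

**THEOREM 3.** *Suppose that $n$ packets follow given simple paths of length at most $L$ in a graph with $J$ edges. Then, for every fixed $\beta>1/2$,*
$$C^*\le C_{\max}+O\Big(\min\big\{L^{3/2}\log^{3/2}(2JL),\ \ L^{3/2}+L\log^\beta(2nL)\big\}\Big).$$
*For every $L\ge3$ there is such an instance with $n=O(L^4)$ and $C^*\ge C_{\max}+cL^{3/2}$. Hence, for fixed $\delta\in(0,1)$ and large $L$, the largest value of $C^*-C_{\max}$ over instances with $n\le\exp(L^\delta)$ is $\Theta(L^{3/2})$.*

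*Proof.* The upper bound is Theorem 1 with $P=r=1$. Rounding all starting times down keeps a schedule with unit processing times feasible and makes it integral.

For the lower bound, apply Theorem 2 with $r=1$ and $\mu=\lfloor(L+1)/2\rfloor$. Represent the machines by vertex-disjoint directed edges. Join the head of $\sigma$ to the tail of $\sigma'$ whenever some job visits $\sigma'$ directly after $\sigma$. Each job becomes a simple path with at most $2\mu-1$ edges, and the maximum congestion is unchanged. Every routing induces a job shop schedule of no greater makespan.

For the last assertion take $\beta=1/(2\delta)$. ∎

The upper bound extends to the case in which the paths must be chosen. Consider a network with node set $V$ and no parallel edges. Let $C_{LP}\le C^*$ be the least congestion of a fractional multicommodity flow, as in [4, Section 6]. Decompose an optimal flow into simple paths. By the rounding theorem of [11], used for this purpose in [19], one path per packet can be selected so that each edge load rises by at most the largest path length, which is less than $|V|$. Theorem 3 then gives
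$$C^*\le C_{LP}+O\big(|V|^{3/2}\log^{3/2}|V|\big),$$
whatever the number of packets.

## 7. CONCLUDING REMARKS

The worst-case distance between the optimal makespan and the fluid bound is $P\mu^{3/2}r^{1/2}$, up to a factor $O(\log^{3/2}(2J\mu))$. For acyclic shops and packet routing with at most $\exp(\mu^\delta)$ jobs, where $\delta\in(0,1)$ is fixed, the upper and lower bounds agree up to a constant. Our constants are large, and we have not analyzed the running time of the construction.

We have not removed the logarithmic factor in general. It remains, for example, when $r$ is close to $\mu$ or when the number of jobs is unrestricted. By Proposition 3, any improvement of Proposition 2 carries over directly to (6). An absolute constant there would give the order $P\mu^{3/2}r^{1/2}$ for all job shops.
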